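# A point singularity of steady Navier–Stokes flow at a no-slip wall, and sharpness of $L^3$ for the regularity of very weak solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an axisymmetric solution of the unforced steady Navier–Stokes equations in a three-dimensional half-ball that vanishes on the flat wall and is smooth except at one point of the wall. A jet issues from this point, with speed of order $|x|^{-1}\log(1/|x|)$ on its axis. Its momentum flux obeys the logarithmic law that Schneider derived formally in 1985. As a consequence, every bounded $C^2$ domain in $\mathbb R^3$ admits a Dirichlet control in $L^\infty\cap H^{1/2}$ with a very weak solution that is smooth in the interior and lies in $L^q$ for all $q<3$, but not in $L^3$. The regularity results used by John and Wachsmuth for boundary control therefore extend to no state space $L^q$ with $q<3$. We do not claim that the control is small.

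**Keywords.** Navier–Stokes, very weak solutions, Dirichlet boundary control, boundary singularity, submerged jet.

**AMS subject classifications.** Primary: 35Q30, Secondary: 76D25, 76D55

## 1 Introduction

In this article, we ask whether the state space in Dirichlet boundary control of steady flows can be enlarged. The state equation is
$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma, \tag{1.1}$$
where $\Omega\subset\mathbb R^3$ is a bounded domain with $C^2$ boundary $\Gamma$. John and Wachsmuth [5] maximize lift under a drag constraint over controls $u\in L^2(\Gamma)$. Their states are very weak solutions, which by definition belong to $L^3(\Omega)$. Their optimality conditions use two regularity results: a bounded control has bounded states [5, Lemma 2.4], and a control in $H^{1/2}(\Gamma)$ has states in $H^1(\Omega)$ [5, Lemma 4.1].

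The very weak formulation itself makes sense for $y\in L^{12/5}(\Omega)$, and for the Stokes system this larger class contains no new solutions. We show that for (1.1) both regularity results fail, in every such domain, once $L^3$ is replaced by $L^q$ with $q<3$. They fail even for states that are smooth away from a single boundary point.

The obstruction is a jet. Theorem 4.1 provides a solution in a half-ball that is smooth away from the origin, vanishes on the wall $x_3=0$, and satisfies
$$y_3(0,0,r)\sim\frac{3K\nu}{4}\,\frac{\log(1/r)}{r},\qquad \int_{|x|=r,\ x_3>0}|y|^2\,dS\sim2\pi K\nu^2\log\frac1r\qquad(r\to0).$$
Here $K\in[8,16]$ is the first eigenvalue of an explicit Sturm–Liouville problem.

Let us place this result in the literature. Existence and regularity of very weak solutions in $L^3$ are treated by Marušić-Paloka [9], Galdi, Simader and Sohr [4], and Kim [7]. Below this class, convex integration yields nontrivial steady solutions of finite energy, see Cheskidov and Luo [2] and Zhao [16]. These are irregular in the interior of the fluid. Isolated interior singularities are studied by Kim and Kozono [8] and by Miura and Tsai [10]. The model there is Landau's jet, which is driven by a point force. Neither Landau's jet nor Squire's jet from a wall [14] satisfies the no-slip condition. Šverák [15, Section 7] asked whether nontrivial $(-1)$-homogeneous no-slip solutions exist in a half-space, and Kang, Miura and Tsai [6] excluded axisymmetric ones.

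The closest work is due to Schneider. He found the no-slip flow induced by a slender jet [12]. Matching it to Schlichting's jet [11], he predicted that the wall pressure consumes the momentum of the jet at a logarithmic rate [13]. The mechanism, the outer profile and the constant $K$ are his, and his derivation is formal. Our contribution is an exact solution that follows this law all the way to the singular point. We know of no earlier proof that a steady, unforced, three-dimensional flow of finite kinetic energy can have an isolated singularity at a smooth no-slip wall.

Section 2 introduces a family of approximate jets. The main step, in Section 3, is an estimate for the linearized equation that is uniform in the width of the jet. It uses the Laplace transform in $\log r$, as in Kondrat'ev's theory of conical points, and a variant of Rayleigh's multiplier for shear flows. In Section 4 we let the width vary with $r$ and solve the nonlinear problem. Section 5 draws the consequences for (1.1).

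Two questions are not decided here. Our control is not shown to be small, so we make no claim about uniqueness for small data. Our solution is not in weak $L^3$, so it does not answer Šverák's question.

## 2 Preliminary results

### 2.1 Notation

We use spherical coordinates $r,\theta,\varphi$ about the $x_3$-axis and put
$$s=\log r,\qquad t=\cos\theta,\qquad \eta=1-t,\qquad \varrho=1-t^2,\qquad \sigma=\eta+\varepsilon .$$
The wall is $t=0$ and the axis is $t=1$. The parameter $\varepsilon\in(0,1/2]$ will be the width of the jet in the variable $t$. Primes denote $t$-derivatives, and integrals without limits are taken over $0<t<1$. By scaling, we may take $\nu=1$ in all proofs.

The stream function $rf(s,t)$ generates the solenoidal field
$$y=-\frac1r\Big(f_t\,e_r+\frac{f+f_s}{\sqrt\varrho}\,e_\theta\Big),\qquad \operatorname{curl}y=\frac{\sqrt\varrho}{r^2}\,(Wf)\,e_\varphi,\qquad Wf:=-f_{tt}-\frac{f_{ss}+f_s}{\varrho}. \tag{2.1}$$
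Off the axis, the vorticity equation is equivalent to $N(f)=0$, where
$$\begin{aligned}N(f)&=(\partial_s^2-3\partial_s+\varrho\,\partial_t^2-4t\,\partial_t)Wf+B(f,f),\\ B(f,g)&=f_t\,(\partial_s-3)Wg-(f+f_s)\,\partial_tWg .\end{aligned}\tag{2.2}$$
For $f$ independent of $s$, one has the classical reduction of Slezkin and Squire,
$$N(f)=-R(f)''',\qquad R(f)=\varrho f'+2tf-\tfrac12f^2,\qquad R(f)'=\varrho f''+2f-ff'. \tag{2.3}$$
We shall work in the space
$$D=\{\phi\in H^3(0,1):\ \varrho\phi''''\in L^2(0,1),\ \phi(0)=\phi'(0)=\phi(1)=0\}.$$
For $f\in D$, the function $R(f)$ vanishes at both endpoints and $R(f)'(1)=0$. Integration by parts therefore gives
$$\int t\eta\,N(f)=-f''(0),\qquad f\in D. \tag{2.4}$$

### 2.2 Very weak formulation

The next definition is [5, Definition 2.1] with the requirement $y\in L^3$ relaxed.

**Definition 2.1.** *Let $u\in L^2(\Gamma)^3$ have zero flux through each component of $\Gamma$. A field $y\in L^{12/5}(\Omega)^3$ is a very weak solution of (1.1) if*
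$$\int_\Omega\big(\nu\,y\cdot\Delta v+y\cdot(y\cdot\nabla)v\big)\,dx=\nu\int_\Gamma u\cdot\partial_{\mathbf n}v\,dS,\qquad \int_\Omega y\cdot\nabla\pi\,dx=\int_\Gamma(u\cdot\mathbf n)\pi\,dS \tag{2.5}$$
*for all solenoidal $v\in (H^2\cap H_0^1)(\Omega)^3$ and all $\pi\in H^1(\Omega)$.*

### 2.3 The outer flow

Let us define
$$K=\inf\Big\{\int g'^2:\ g\in H^1(0,1),\ g(1)=0,\ \int\frac{t\eta}{2\varrho^2}\,g^2=1\Big\}. \tag{2.6}$$
The following lemma describes Schneider's outer profile.

**Lemma 2.2.** *We have $8\le K\le16$. There is a function $f_0$, analytic on $[0,1]$, with $R(f_0)=Kt\eta$ and*
$$f_0(0)=f_0'(0)=0,\quad f_0''(0)=K,\quad f_0'''(0)=-2K,\quad f_0(1)=4. \tag{2.7}$$
*Moreover, $0\le f_0''\le K$ and $f_0'''\le0$.*

*Proof.* We have $g^2\le\eta\int g'^2$ and $t\eta/(2\varrho^2)\le1/(8\eta)$. Hence $K\ge8$, and the infimum is attained by dominated convergence. The trial function $\varrho$ gives $K\le16$.

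The minimizer can be chosen positive on $[0,1)$. It solves $-2\varrho^2g''=Kt\eta g$ with $g'(0)=0$. The point $t=1$ is regular singular with exponents $0$ and $1$, so $g$ is analytic there with a simple zero. Put $f_0=-2\varrho g'/g$. This function is analytic on $[0,1]$ and positive on $(0,1]$. It satisfies $R(f_0)=Kt\eta$, $f_0(0)=0$ and $f_0(1)=4$. The equation gives the other values in (2.7).

Next we show $f_0'>0$ on $(0,1]$. For $t\le1/2$ this follows from
$$\varrho f_0'=\tfrac12(f_0-2t)^2+t\big(K-(K+2)t\big).$$
The identity $\varrho f_0''+2f_0-f_0f_0'=K(1-2t)$ gives $f_0'(1)=2+K/4>0$. It also gives $f_0''<0$ at any zero of $f_0'$ in $(1/2,1)$, which is impossible at the last such zero.

Finally, $v=f_0''$ solves $\varrho v''-(4t+f_0)v'=3f_0'v$. With $m(t)=\exp(-\int_0^t(4t+f_0)/\varrho)$ we get $(mvv')'\ge0$ and $m(1)=0$. Thus $v^2$ is nonincreasing, and $v(0)=K$ gives the remaining claims. ∎

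### 2.4 Approximate jets

The value $f_0(1)=4$ represents a line sink on the axis. We replace the sink by a jet, setting
$$f_\varepsilon=f_0-\frac{4\varepsilon t^2}{\sigma}\in D,\qquad Z_\varepsilon=\varepsilon\partial_\varepsilon f_\varepsilon=-\frac{4\varepsilon t^2\eta}{\sigma^2}\in D,\qquad N_\varepsilon=N(f_\varepsilon). \tag{2.8}$$
With $\hat\varepsilon=\varepsilon(1+\varepsilon)^2$ we have
$$f_\varepsilon'=f_0'+4\varepsilon-4\hat\varepsilon\sigma^{-2},\qquad \big|\partial_t^m(\varepsilon\partial_\varepsilon)^l(Z_\varepsilon/\varrho)\big|\le C_{m,l}\,\varepsilon\sigma^{-2-m}. \tag{2.9}$$

Let $L_\varepsilon$ be the linearization of $N$ at $f=f_\varepsilon$, including the case $\varepsilon=0$. Then $L_\varepsilon(e^{\lambda s}\phi)=e^{\lambda s}L_\varepsilon(\lambda)\phi$ for $\phi=\phi(t)$, where
$$\begin{gathered}L_\varepsilon(\lambda)\phi=\varrho\zeta''-(4t+f)\zeta'+(\lambda-3)(\lambda+f')\zeta+3f''\phi'+(1+\lambda)f'''\phi,\\ \zeta=-\phi''-\mu\phi/\varrho,\qquad \mu=\lambda(\lambda+1).\end{gathered}\tag{2.10}$$
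We write $k=\operatorname{Im}\lambda$ throughout. The effect of a varying width is described by
$$M_\varepsilon(\lambda)=\lambda^{-1}\big(L_\varepsilon(\lambda)-L_\varepsilon(0)\big)Z_\varepsilon ,$$
a cubic polynomial in $\lambda$ whose coefficients are functions of $t$.

**Lemma 2.3.** *We have $|N_\varepsilon|+|\varepsilon\partial_\varepsilon N_\varepsilon|\le C\varepsilon\sigma^{-3}$. Coefficient by coefficient,*
$$M_\varepsilon(\lambda)=64\varepsilon^2\sigma^{-5}+O(\varepsilon\sigma^{-3}),\qquad \varepsilon\partial_\varepsilon M_\varepsilon(\lambda)=O(\varepsilon\sigma^{-4}).$$

*Proof.* A computation gives $R(f_\varepsilon)=Kt\eta+\varepsilon\sigma^{-2}E$ with
$$E=4t^2\big((f_0-2t)\sigma-\varrho-2\varepsilon t^2\big)-8t\varrho\sigma .$$
Since $f_0(1)=4$, the smooth function $E$ vanishes to second order at $(\eta,\varepsilon)=(0,0)$. The first claim follows from (2.3).

By (2.9), the only terms of $M_\varepsilon$ that are not $O(\varepsilon\sigma^{-3})$ are $f_\varepsilon'''Z_\varepsilon-f_\varepsilon'Z_\varepsilon''$. Put $U=4\varepsilon\sigma^{-2}$. Up to the same error, we may replace $f_\varepsilon'$ by $-U$ and $Z_\varepsilon$ by $-\eta U$. The result is $2UU'=64\varepsilon^2\sigma^{-5}$. The last claim follows directly from (2.9). ∎

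Let $b\in(0,1/8]$ be a number to be fixed in Lemma 3.4. Constants may depend on $b$ unless they are called absolute. We measure right-hand sides by $\|F\|_\varepsilon=\|\sigma^{5/2-b}F\|_{L^2(0,1)}$, and note that
$$\|\varepsilon\sigma^{-3}\|_\varepsilon\le C\varepsilon^{1-b},\qquad \|\varepsilon\sigma^{-4}\|_\varepsilon\le C\varepsilon^{-b}. \tag{2.11}$$

## 3 The linearized equation

The function $Z_\varepsilon$ is almost in the kernel of $L_\varepsilon(0)$. We therefore invert the modified operator
$$\tilde L_\varepsilon(\lambda)\phi=L_\varepsilon(\lambda)\phi-e^{\lambda^2}\phi(1-\varepsilon)\,M_\varepsilon(\lambda).$$
In Section 4, the added term will be produced by varying the width of the jet.

### 3.1 Two limit problems

As $\varepsilon\to0$, one problem arises outside the jet and another inside it.

**Lemma 3.1.** *Let $\lambda=ik$. Let $\phi$ solve $L_0(\lambda)\phi=0$ on $[0,1)$ with $\phi(0)=\phi'(0)=0$ and $\int\eta^{-1}|\phi|^2<\infty$. Then $\phi=0$.*

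*Proof.* Write $f=f_0$. The point $t=1$ is regular singular with exponents $-1,0,1,2$. The integrability assumption excludes the first two. Hence $\phi=c\eta+O(\eta^2|\log\eta|)$, and this expansion can be differentiated. We may thus integrate $\int\bar\phi L_0(\lambda)\phi=0$ by parts to obtain
$$\int\zeta\big(\varrho\bar\phi''+(\lambda-1)(\lambda-2)\bar\phi+f\bar\phi'+(\lambda-2)f'\bar\phi\big)+\int\bar\phi\big(3f''\phi'+(1+\lambda)f'''\phi\big)=0 .$$
Insert $\zeta=-\phi''+(k^2-ik)\phi/\varrho$, take the negative real part, and integrate by parts again. This gives
$$\begin{aligned}0={}&\int\Big(\varrho|\phi''|^2+(2k^2-2)|\phi'|^2+(k^4+k^2)\frac{|\phi|^2}{\varrho}\Big)+2|\phi'(1)|^2\\&+\int\Big(\frac32f'|\phi'|^2-\frac12f'''|\phi|^2+k^2\Big(\frac{3f'}{2\varrho}+\frac{tf}{\varrho^2}\Big)|\phi|^2\Big)+k\int\Big(f''+\frac f\varrho\Big)\operatorname{Im}(\bar\phi\phi').\end{aligned}$$
By Lemma 2.2, all terms in the second integral are nonnegative. Convexity gives $f\le tf'$, so that integral absorbs
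$$|k|\frac f\varrho|\phi||\phi'|\le k^2\frac{tf}{\varrho^2}|\phi|^2+\frac14f'|\phi'|^2 .$$

The positive function $g=t\varrho$ solves $-g''=6g/\varrho$, which implies $\int|\phi'|^2\ge6\int|\phi|^2/\varrho$. Together with $(\int|\phi'|^2)^2\le\int\varrho|\phi''|^2\int|\phi|^2/\varrho$, this yields $\int\varrho|\phi''|^2\ge6\int|\phi'|^2$. Poincaré's inequality and $0\le f''\le16$ give $\int f''|\phi||\phi'|\le\frac{16}\pi\int|\phi'|^2$. Altogether,
$$0\ge\Big(4+2k^2-\frac{16}{\pi}|k|\Big)\int|\phi'|^2 .$$
The factor is positive because $\pi^2>8$. ∎

Inside the jet we use $\xi=\eta/\varepsilon$ and $z=1+\xi$. Let us set
$$\mathcal P\Phi=2\xi\Phi_{\xi\xi\xi}+(6-4z^{-1})\Phi_{\xi\xi}+4(2-\lambda)z^{-2}\Phi_\xi-8(1+\lambda)z^{-3}\Phi .$$

**Lemma 3.2.** *Let $\lambda=ik$. Suppose that $\Phi=\Phi(\xi)$ satisfies $\Phi(0)=0$ and*
$$\int_0^\infty z^{-1-2b}\big(|\Phi|^2+z^2|\Phi_\xi|^2+z^4|\Phi_{\xi\xi}|^2+\xi z^5|\Phi_{\xi\xi\xi}|^2\big)\,d\xi<\infty . \tag{3.1}$$
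*If $\mathcal P\Phi-16e^{\lambda^2}\Phi(1)z^{-4}$ is constant on $(0,\infty)$, then $\Phi=0$.*

*Proof.* By (3.1) the constant is square integrable at infinity, so it vanishes. Put $v=1/z$ and $\vartheta=v\partial_v$. Evaluating both sides on powers of $v$ shows
$$\mathcal P=-2v^2\Big[(\vartheta-1)\vartheta(\vartheta+1)-v(\vartheta-2)\big((\vartheta+1)(\vartheta+2)+2\lambda\big)\Big].$$
Divide the equation by $v^2$ and apply $\vartheta-2$. This removes the term containing $\Phi(1)$. Since $(\vartheta-2)v=v(\vartheta-1)$, the function $Y=(\vartheta-1)(\vartheta-2)\Phi=(z^2\Phi)_{\xi\xi}$ solves
$$\big(v^2(1-v)^2Y_v\big)_v=2(1+\lambda)\,v(1-v)\,Y,\qquad 0<v<1 .$$
The exponents at both endpoints are $0$ and $-1$, and (3.1) excludes $-1$ at each of them. Thus $Y$ is analytic on $[0,1]$. Testing with $\bar Y$ and taking real parts gives $Y=0$.

Since $\Phi(0)=0$, it follows that $\Phi=c(z^{-1}-z^{-2})$. Then $\mathcal P\Phi=-4c\lambda z^{-4}$ and $\Phi(1)=c/4$. Hence $c(ik+e^{-k^2})=0$, and $c=0$. ∎

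### 3.2 A-priori estimates

In this subsection, $\phi\in D$ and $|\operatorname{Re}\lambda|\le b^2/4$. Hardy's inequality gives $\phi/\varrho\in H^2$. Hence $\zeta$ and $\varrho\zeta'$ belong to $H^1$, and $\varrho\zeta'$ vanishes at $t=1$. With $n=4-2b$ we define
$$X^2=\int\big(\sigma^{n-1}|\zeta|^2+\sigma^n\varrho|\zeta'|^2+k^2\sigma^n|\zeta|^2\big),\quad P^2=\int\sigma^n|\zeta|^2,\quad Q^2=\varepsilon\int\eta\sigma^{n-3}|\zeta|^2 . \tag{3.2}$$
Then $(1+|k|)P+Q\le CX$. The weaker quantities $P$ and $Q$ measure $\zeta$ outside and inside the jet. For smooth real weights $m$ we shall use the identity
$$\int m\phi\bar\zeta=\int\Big(m|\phi'|^2+m'\phi\bar\phi'-\bar\mu\,m\frac{|\phi|^2}{\varrho}\Big), \tag{3.3}$$
together with $-\operatorname{Re}\mu\ge k^2-b^2/2$ and $|\operatorname{Im}\mu|\le2|k|$.

**Lemma 3.3.** *For $\alpha\in\{1-2b,\,-2b\}$,*
$$\int\sigma^\alpha\Big(|\phi'|^2+\frac{|\phi|^2}{\eta^2}+k^2\frac{|\phi|^2}{\varrho}\Big)\le C\int\sigma^\alpha\eta^2|\zeta|^2 . \tag{3.4}$$
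*The right-hand side is at most $CX^2$ for $\alpha=1-2b$. For $\alpha=-2b$ it is at most $CQ^2/\varepsilon$, with an absolute constant.*

*Proof.* Put $\alpha_+=\max(\alpha,0)$. From $(\sigma^\alpha/\eta)'\ge(1-\alpha_+)\sigma^\alpha/\eta^2$ we obtain Hardy's inequality
$$\int\sigma^\alpha\eta^{-2}|\phi|^2\le4(1-\alpha_+)^{-2}\int\sigma^\alpha|\phi'|^2 .$$
Take the real part of (3.3) with $m=\sigma^\alpha$. The middle term becomes $\frac12\alpha(1-\alpha)\int\sigma^{\alpha-2}|\phi|^2$. For both values of $\alpha$, Hardy's inequality bounds the negative contributions by $\frac34\int\sigma^\alpha|\phi'|^2$. The Cauchy–Schwarz inequality on the left-hand side finishes the proof. ∎

**Lemma 3.4.** *If $b$ is small enough, then, uniformly in $\varepsilon$ and $\lambda$,*
$$X^2+|k|Q^2\le C\big(\|L_\varepsilon(\lambda)\phi\|_\varepsilon^2+P^2+Q^2\big). \tag{3.5}$$

*Proof.* Write $f=f_\varepsilon$ and $F=L_\varepsilon(\lambda)\phi$. We call a quantity negligible if its modulus is at most $C\mathcal E$, where
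$$\mathcal E=(X+\|F\|_\varepsilon)(P+Q)+X\|F\|_\varepsilon .$$

*Step 1: the wall.* For $t\le3/4$, the operator $L_\varepsilon$ has uniformly smooth coefficients and principal part $-\varrho^{-1}(\partial_s^2+\varrho\partial_t^2)^2$. For functions with $v=v_t=0$ at $t=0$, the local estimate of [1] bounds the $H^4$ norm of $v$ by the $L^2$ norms of $L_\varepsilon v$ and $v$ on a larger rectangle. Applying it to $v=e^{\lambda s}\phi$ and using (3.4), we get
$$\sum_{l=0}^4(1+|k|)^{4-l}\|\phi^{(l)}\|_{L^2(0,1/2)}\le C(\|F\|_\varepsilon+X). \tag{3.6}$$
By interpolation, $|\zeta(0)|^2+|\zeta(0)\zeta'(0)|\le C\|\zeta\|_{L^2(0,1/2)}\|\zeta\|_{H^2(0,1/2)}$. Hence all boundary terms at $t=0$ below are negligible.

*Step 2: lower order terms.* Integrating the derivative of $\eta\sigma^{n-2}|\zeta|^2$ gives
$$\varepsilon\int\sigma^{n-2}|\zeta|^2\le C|\zeta(0)|^2+2\varepsilon\int\eta\sigma^{n-2}|\zeta||\zeta'|\le C|\zeta(0)|^2+2QX .$$
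Thus $\int(\sigma^n+\varepsilon\sigma^{n-2})|\zeta|^2$ is negligible. By (2.9) and (2.10),
$$F=\varrho\zeta''-(4t+f)\zeta'-k^2\zeta-4ik\hat\varepsilon\big(\sigma^{-2}\zeta+6\sigma^{-4}\phi\big)+F_1, \tag{3.7}$$
where
$$|F_1|\le C\big((1+|k|)(|\zeta|+|\phi|)+|\phi'|\big)+C\varepsilon\big(\sigma^{-2}|\zeta|+\sigma^{-3}|\phi'|+\sigma^{-4}|\phi|\big).$$
Use Lemma 3.3 with $\alpha=1-2b$ for the first group and with $\alpha=-2b$ for the second. It shows that $\int\sigma^n|F_1||\zeta|$ is negligible.

*Step 3: the real part.* We multiply (3.7) by $-\sigma^n\bar\zeta$, integrate, and take the real part. Up to terms at the wall, the first three summands give
$$\int\sigma^n\big(\varrho|\zeta'|^2+k^2|\zeta|^2\big)+\tfrac12c(1)|\zeta(1)|^2-\tfrac12\int c'|\zeta|^2,\qquad c=\sigma^n\Big(2t+f-\frac{n\varrho}\sigma\Big).$$
Here $c(1)>0$ and $\frac12c'=n(n-3)\sigma^{n-1}+O(\sigma^n+\varepsilon\sigma^{n-2})$. Expanding $\int\sigma^n\varrho\,|\zeta'-\frac n{2\sigma}\zeta|^2\ge0$ yields
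$$\int\sigma^n\varrho|\zeta'|^2\ge\frac{n^2}2\int\sigma^{n-1}|\zeta|^2-C\mathcal E .$$
Since $\frac38n^2-n(n-3)\ge1$, these three summands contribute at least $\frac14X^2-C\mathcal E$.

The fourth summand contributes $-24k\hat\varepsilon\operatorname{Im}\int\sigma^{-2b}\phi\bar\zeta$. By (3.3) and Lemma 3.3, its modulus is at most $C_1b|k|Q^2+CQ^2$ with $C_1$ absolute. Hence
$$\tfrac14X^2\le C_1b|k|Q^2+C\mathcal E . \tag{3.8}$$

*Step 4: the imaginary part.* We multiply (3.7) by $\eta\sigma^{n-1}\bar\zeta$, integrate, and take the imaginary part. After one integration by parts, the first three summands give a term at the wall and a term bounded by an absolute multiple of $\int\eta\sigma^{n-1}|\zeta||\zeta'|\le X^2$. The fourth gives
$$-4k\hat\varepsilon\Big(\varepsilon^{-1}Q^2+6\operatorname{Re}\int m\phi\bar\zeta\Big),\qquad m=\eta\sigma^{-1-2b}=\sigma^{-2b}-\varepsilon\sigma^{-1-2b}.$$
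We have $m''\le2b(1+2b)\sigma^{-2-2b}$. Therefore (3.3) implies
$$\operatorname{Re}\int m\phi\bar\zeta\ge-2b\int\sigma^{-2b}\eta^{-2}|\phi|^2 .$$
By Lemma 3.3, the bracket is at least $Q^2/(2\varepsilon)$ for small $b$. We conclude that
$$|k|Q^2\le C_2X^2+C\mathcal E \tag{3.9}$$
with $C_2$ absolute.

Now fix $b$ so small that also $C_1C_2b\le1/8$. Then (3.8) and (3.9) give $X^2+|k|Q^2\le C\mathcal E$, and Young's inequality gives (3.5). ∎

### 3.3 Solvability

**Theorem 3.5.** *There are $\varepsilon_0,\gamma,C>0$ such that $\tilde L_\varepsilon(\lambda):D\to L^2(0,1)$ is bijective for $0<\varepsilon\le\varepsilon_0$ and $|\operatorname{Re}\lambda|\le\gamma$. For $F=\tilde L_\varepsilon(\lambda)\phi$,*
$$X+|\phi''(0)|+\varepsilon^{-b}|\phi(1-\varepsilon)|+\varepsilon^{1/2-b}\sup_t\frac{\sqrt\sigma}t\Big(|\phi'|+\frac{|1+\lambda||\phi|}{\sqrt\varrho}\Big)\le C\|F\|_\varepsilon . \tag{3.10}$$

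*Proof.* Lemma 3.3 gives $|\phi(1-\varepsilon)|\le C\varepsilon^bQ$. By Lemma 2.3 and (2.11), the term added to $L_\varepsilon(\lambda)\phi$ has norm at most $CQ$. So (3.5) and (3.6) remain true for $\tilde L_\varepsilon$.

*The bound for $X$.* Suppose it fails for every choice of $\varepsilon_0,\gamma,C$. Then there is a sequence along which
$$\varepsilon\to0,\qquad \operatorname{Re}\lambda\to0,\qquad X=1,\qquad \|F\|_\varepsilon\to0 .$$
By (3.5), $P^2+Q^2$ stays away from zero, while $k^2P^2+|k|Q^2$ is bounded. Hence $k$ is bounded, and we may assume that $\lambda$ converges to a point of the imaginary axis.

On compact subsets of $[0,1)$, a subsequence of $\phi$ converges weakly in $H^3$. The limit solves $L_0(\lambda)\phi=0$, and by (3.4) it satisfies the assumptions of Lemma 3.1. So it vanishes, and $\zeta\to0$ in $L^2$ on these subsets. The region $\sigma<\delta$ contributes at most $\delta$ to $P^2$. Therefore $P\to0$.

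Next put $\Phi(\xi)=\varepsilon^{-b}\phi(1-\varepsilon\xi)$ and $\Xi(\xi)=\varepsilon^{2-b}\zeta(1-\varepsilon\xi)$. By (3.2) and (3.4), a subsequence of $\Phi$ converges weakly in $H^1_{loc}[0,\infty)$, and $\Xi$ converges weakly in $H^1_{loc}(0,\infty)$. The limits satisfy $\Xi=-\Phi_{\xi\xi}$, $\Phi(0)=0$ and (3.1). Multiplying the equation by $\varepsilon^{3-b}$ and using Lemma 2.3, we obtain in the limit
$$-\partial_\xi\big(\mathcal P\Phi-16e^{\lambda^2}\Phi(1)z^{-4}\big)=0 .$$
By Lemma 3.2 the limit vanishes. The regions $\xi<\delta$ and $\xi>1/\delta$ contribute at most $\delta$ to $Q^2=\int_0^{1/\varepsilon}\xi z^{n-3}|\Xi|^2d\xi$. Therefore $Q\to0$, a contradiction.

*Bijectivity.* By Hardy's inequality, $\phi\mapsto-\varrho^{-1}(\varrho^2\phi''')'$ is an isomorphism from $D$ onto $L^2$. Since $f_\varepsilon(1)=0$, the rest of $\tilde L_\varepsilon(\lambda)$ maps $D$ boundedly into $H^1$. So $\tilde L_\varepsilon(\lambda)$ is an injective Fredholm operator of index zero.

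*Pointwise bounds.* The bound for $\phi''(0)$ and for the supremum over $t\le1/2$ follows from (3.6). For the remaining range put $S=\varepsilon^{b-1/2}X$, so that $\int\sqrt\sigma|\zeta|\le CS$. Test $-\phi''-\mu\phi/\varrho=\zeta$ with $\sqrt\sigma\,\bar\phi\,(|\phi|^2+\delta)^{-1/2}$ and let $\delta\to0$. As $\sqrt\sigma$ is concave, we find
$$-\operatorname{Re}\mu\int\sqrt\sigma\,|\phi|/\varrho\le CS .$$
Together with (3.4), this gives
$$\int\sqrt\sigma\,\big(|\phi''|+(1+k^2)|\phi|/\varrho\big)\le CS .$$
Integration from $t=0$ yields $\sqrt\sigma|\phi'|\le CS$. Integration from $t=1$ then yields $\sqrt\sigma|\phi|/\eta\le CS$. Finally,
$$\frac{\sigma|\phi|^2}\eta\le\int\frac{\sigma|\phi|}\eta\Big(2|\phi'|+\frac{|\phi|}\eta\Big)\le\frac{CS^2}{1+k^2}. \qquad ∎$$

Let us return to functions of $(s,t)$. For $j\in\mathbb Z$ put $I_j=(j-1,j+1)$ and $[v]_j(t)=\|v(\cdot,t)\|_{H^1(I_j)}$. We define $\|F\|_{j,\varepsilon}=\|[F]_j\|_\varepsilon$ and
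$$\begin{aligned}|||\phi|||_{j,\varepsilon}={}&\big\|\sigma^{2-b}\big([W\phi]_j+[\partial_sW\phi]_j+\sqrt\varrho\,[\partial_tW\phi]_j\big)\big\|_{L^2(0,1)}\\&+\varepsilon^{1/2-b}\sup_t\frac{\sqrt\sigma}t\Big([\phi_t]_j+\frac{[\phi+\phi_s]_j}{\sqrt\varrho}\Big).\end{aligned}$$
Since $H^1(I_j)$ is an algebra, (2.2) gives
$$\|B(\phi,\psi)\|_{j,\varepsilon}\le C\varepsilon^{b-1/2}\,|||\phi|||_{j,\varepsilon}\,|||\psi|||_{j,\varepsilon}. \tag{3.11}$$

**Corollary 3.6.** *Let $\varepsilon\le\varepsilon_0$, and let $F$ be real with compact $s$-support in $I_j$ and $\|F\|_{j,\varepsilon}<\infty$. There are real functions $\phi(s,t)$ and $\beta(s)$ with $\phi(s,0)=0$ such that $L_\varepsilon\phi+M_\varepsilon(\partial_s)\beta=F$ on $\mathbb R\times(0,1)$ and*
$$|||\phi|||_{i,\varepsilon}+\varepsilon^{-b}\|\beta\|_{C^5(\bar I_i)}\le Ce^{-\gamma|i-j|}\|F\|_{j,\varepsilon},\qquad i\in\mathbb Z. \tag{3.12}$$
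*With $\kappa=3K/16$, they satisfy*
$$\Big|\int_{\mathbb R}\beta\,ds-\kappa\varepsilon\Big|\le C\varepsilon^{2-b}+C\Big\|N_\varepsilon+\int_{\mathbb R}F\,ds\Big\|_\varepsilon . \tag{3.13}$$

*Proof.* Let $\hat F(\lambda)=\int_{\mathbb R}e^{-\lambda s}F\,ds$, and put
$$\hat\phi=\tilde L_\varepsilon(\lambda)^{-1}\hat F,\qquad \hat\beta=-e^{\lambda^2}\hat\phi(1-\varepsilon).$$
These functions are holomorphic in the strip $|\operatorname{Re}\lambda|\le\gamma$ and uniformly square integrable on its vertical lines. So their inverse transforms do not depend on the line. Plancherel's theorem on $\operatorname{Re}\lambda=\pm\gamma$, applied for each fixed $t$, turns (3.10) into (3.12).

We have $\int_{\mathbb R}\beta\,ds=\hat\beta(0)$. By linearity and (3.10), it suffices to prove (3.13) when $\hat F(0)=-N_\varepsilon$. At $\lambda=0$ we then have $N_\varepsilon+L_\varepsilon(0)\hat\phi+\hat\beta M_\varepsilon(0)=0$. Identity (2.4) and its linearization give
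$$\hat\beta\int t\eta\,M_\varepsilon(0)=\big(f_\varepsilon''+\hat\phi''\big)\big|_{t=0}=K+O(\varepsilon^{1-b}).$$
By Lemma 2.3, the integral equals $16/(3\varepsilon)+O(1)$. ∎

## 4 Existence of the singular solution

We write $\Lambda=\log(2/r)$.

**Theorem 4.1.** *Let $\nu>0$, and let $K$ be given by (2.6). There is an axisymmetric, swirl-free solution $(y,p)$ of the unforced steady Navier–Stokes equations that is smooth on $\{0<|x|\le1,\ x_3\ge0\}$ and vanishes for $x_3=0$. It satisfies*
$$|y|\le\frac{C\nu\cos\theta}{r\,(\theta^2+\Lambda^{-1})},\qquad |\nabla^my|\le\frac{C_m\nu}{r^{m+1}}\ \text{ where }\cos\theta\le\tfrac12 . \tag{4.1}$$
*As $r\to0$,*
$$r\,y_3(0,0,r)=\tfrac34K\nu\Lambda+O(\Lambda^{3/4}),\qquad \int_{|x|=r,\ x_3>0}|y|^2dS=2\pi K\nu^2\Lambda+O(\Lambda^{3/4}), \tag{4.2}$$
*and $r^2p\to-K\nu^2$ along the wall.*

*Proof.* We seek $f=f_{\varepsilon(s)}+\phi$ with $\varepsilon(s)=1/a(s)$.

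*Step 1: the fixed point map.* We shall choose a constant $C_0\ge\kappa$, and afterwards a large integer $T$. Indices $i,j$ range over the integers $\le-T$. Let $\mathcal K$ be the set of real pairs $(a(s),G(s,t))$, defined for $s\le1-T$, such that
$$\tfrac12\kappa|s|\le a(s)\le\tfrac32\kappa|s|,\qquad \|a^{(m)}\|_{L^\infty}\le C_0\ \ (1\le m\le6),\qquad \|G\|_{j,1/|j|}\le|j|^{-5/4}\ \text{ for all }j .$$
For $a$ we use the $C^5_{loc}$ topology, and for $G$ the weak topologies of $H^1(I_j;L^2(0,1))$. Then $\mathcal K$ is nonempty, convex, compact and metrizable.

Fix $\chi\in C_c^\infty(-1,1)$ whose integer translates $\chi_j=\chi(\cdot-j)$ sum to one. Then $\int_{\mathbb R}\chi\,ds=1$, and $\chi_*=\sum_{j\le-T}\chi_j$ equals one for $s\le-T$. Given $(a,G)\in\mathcal K$, put $\varepsilon_j=\varepsilon(j)$. We abbreviate $f_j=f_{\varepsilon_j}$, and likewise $L_j,M_j,N_j,Z_j$.

Apply Corollary 3.6 with $\varepsilon=\varepsilon_j$ to
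$$F_j=\chi_j\,(G-N_j),\qquad \|F_j\|_{j,\varepsilon_j}\le C|j|^{b-1},$$
and call the result $(\phi_j,\beta_j)$. Set $\phi=\sum_j\phi_j$ and $\beta=\sum_j\beta_j$.

From now on, norms with the single subscript $i$ are taken with $\varepsilon=1/|i|$. The ratio $|i|/|j|$ and its inverse are at most $1+|i-j|$. Changing the parameter in the norms from $\varepsilon_j$ to $1/|i|$ therefore costs only a fixed power of $1+|i-j|$. So (3.12) implies
$$|||\phi_j|||_i\le C|i|^{b-1}e^{-\gamma|i-j|/2},\qquad \|\beta_j\|_{C^5(\bar I_i)}\le C|i|^{-1}e^{-\gamma|i-j|/2}, \tag{4.3}$$
with $C$ independent of $C_0$ and $T$.

For $f=f_{\varepsilon(s)}+\phi$, define $(\tilde a,\tilde G)$ by
$$\tilde a(s)=\kappa T+\int_s^{-T}a\beta\,d\tau ,$$
$$N(f)=\chi_*G-\tilde G+(1-\chi_*)N_{\varepsilon(s)}+M_{\varepsilon(s)}(\partial_s)\big(\partial_s\log\varepsilon-\beta\big). \tag{4.4}$$
In the last term, the coefficients stand to the left of the derivatives. At a fixed point of $(a,G)\mapsto(\tilde a,\tilde G)$ we have $\partial_s\log\varepsilon=\beta$, and hence $N(f)=0$ for $s<-T$.

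*Step 2: the bounds for $\tilde a$.* By (4.3), the first six derivatives of $\tilde a$ are bounded by $C+CC_0/T$. This is at most $C_0$ if we fix $C_0\ge 2C$ and take $T$ large. From here on, constants may depend on $C_0$, but not on $T$.

By (3.12) and (3.13),
$$|\beta_j(\tau)|\le C|j|^{-1}e^{-\gamma|\tau-j|}\ \text{ on }\mathbb R,\qquad a(j)\int_{\mathbb R}\beta_j\,d\tau=\kappa+O(|j|^{-1/4}).$$
Moreover, $|a(\tau)-a(j)|\le C_0|\tau-j|$. For $s\le j\le-T$ it follows that
$$\int_s^{-T}a\beta_j\,d\tau=\kappa+O\big(|j|^{-1/4}+e^{-\gamma|j-s|}+e^{-\gamma|j+T|}\big).$$
The indices $j<s$ contribute $O(1)$ in total. Summation gives
$$\tilde a(s)=\kappa|s|+O(|s|^{3/4}). \tag{4.5}$$
So $\tilde a$ is admissible for large $T$.

*Step 3: the bound for $\tilde G$.* Fix $i$ and put $\delta=1/|i|$. On $I_i$ let
$$h=\log\big(\varepsilon(s)/\varepsilon_i\big),\qquad \psi=f_{\varepsilon(s)}-f_i .$$
Then $\|h\|_{C^5}\le C\delta$. Taylor's formula in $\log\varepsilon$, combined with (2.8), (2.9) and (2.11), gives
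$$|||\psi|||_i\le C\delta^{1-b},\qquad \|L_i(\psi-hZ_i)\|_i\le C\delta^{2-b},\qquad |||f_i-f_j|||_i\le C\delta^{1-b}(1+|i-j|)^C .$$
We now use the exact identities
$$\begin{aligned}N(f)&=N_i+L_i(\psi-hZ_i)+L_i(hZ_i)+L_i\phi+B(\psi+\phi,\psi+\phi),\\ L_i(hZ_i)&=h\,(\varepsilon\partial_\varepsilon N_\varepsilon)|_{\varepsilon=\varepsilon_i}+M_i(\partial_s)\,\partial_s\log\varepsilon,\\ L_i\phi&=\sum_j\big(F_j-M_j(\partial_s)\beta_j+B(f_i-f_j,\phi_j)+B(\phi_j,f_i-f_j)\big).\end{aligned}$$
By (3.11) and (4.3), the terms containing $B$ have total norm at most
$$C\delta^{b-1/2}\,\delta^{2-2b}=C\delta^{3/2-b}.$$
By Lemma 2.3 and (2.11), the term $h\,\varepsilon\partial_\varepsilon N_\varepsilon$ has norm at most $C\delta^{2-b}$. The same bound holds, using (4.3), for the total error made in replacing $N_i,N_j$ by $N_{\varepsilon(s)}$ and $M_i,M_j$ by $M_{\varepsilon(s)}$.

The terms that remain are exactly those on the right of (4.4) other than $\tilde G$. Since $b\le1/8$, we conclude that
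$$\|\tilde G\|_i\le C\delta^{3/2-b}\le\delta^{5/4}$$
for large $T$. Thus $\mathcal K$ is mapped into itself.

*Step 4: continuity.* Let a sequence converge in $\mathcal K$. Then each $\varepsilon_j$ converges to a positive limit, and each $\hat F_j(\lambda)$ converges weakly in $L^2$. The operator $\tilde L_\varepsilon(\lambda)^{-1}$ is continuous in $\varepsilon>0$. By (3.10) and (4.3), the functions $\phi$ and $\beta$ converge in distributions to those of the limit pair.

By (4.3) and the ellipticity of $W$, the functions $\phi$ are bounded in $H^3_{loc}$ of the open strip. So the quadratic term in $N(f)$ also passes to the limit. Hence $(\tilde a,\tilde G)$ converges in distributions, and by compactness it converges in $\mathcal K$. The Schauder–Tychonoff theorem now provides a fixed point.

*Step 5: regularity.* At the fixed point, (4.3) and (4.5) give
$$\frac1{\varepsilon(s)}=\kappa|s|+O(|s|^{3/4}),\qquad |\phi_t|+\frac{|\phi+\phi_s|}{\sqrt\varrho}\le Ct\sqrt{\varepsilon/\sigma}.$$
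Define $y$ by (2.1). Since $|f_\varepsilon|+|Z_\varepsilon|\le Ct^2\eta/\sigma$, we obtain
$$ry=4\varepsilon t^2\sigma^{-2}\,e_r+O(t\sigma^{-1/2}). \tag{4.6}$$
In particular, $y$ is locally bounded for $r>0$ and vanishes on the wall.

The functions $Wf$, $\partial_sWf$ and $\sqrt\varrho\,\partial_tWf$ are square integrable on each $I_i\times(0,1)$. Thus the vorticity $\omega$ given by (2.1) has finite local $H^1$ norm up to the axis and the wall. Off the axis we know that
$$\operatorname{div}y=0,\qquad \operatorname{curl}y=\omega,\qquad \Delta\omega=\operatorname{curl}(\omega\times y).$$
A line has zero $H^1$ capacity in $\mathbb R^3$, so these identities hold across the axis. Near the wall, $f\in H^3$ by Dirichlet regularity for $W$. Hence $y$ is an $H^2_{loc}$ solution of the Navier–Stokes equations up to the wall, away from the origin. Such solutions are smooth in the interior and up to a flat no-slip wall, with local $C^m$ norms bounded in terms of local $H^2$ norms [3].

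*Step 6: asymptotics.* Formula (4.6) gives the first bound in (4.1). On the axis it gives $ry_3=4/\varepsilon+O(\varepsilon^{-1/2})$. It also gives
$$\int_{|x|=r,\ x_3>0}|y|^2dS=2\pi\int|ry|^2=\frac{32\pi}{3\varepsilon}+O(\varepsilon^{-1/2}).$$
With $\kappa=3K/16$, this proves (4.2).

By (4.3), the translates $f(s+s_0,t)$ converge to $f_0$ in $H^3_{loc}(\mathbb R\times[0,1))$ as $s_0\to-\infty$. By the regularity just quoted, they converge in every $C^m_{loc}$. This proves the second bound in (4.1). On the wall, the momentum equation reads $r^3\partial_rp=-f_{ttt}(s,0)$. The right-hand side tends to $2K$, whence $r^2p\to-K$.

The solution is defined for $r<e^{-T}$. The scaling $y\mapsto cy(c\,\cdot)$ with $c=e^{-T-1}$ only shifts $s$ by a constant, and it yields the solution on the unit half-ball. ∎

## 5 Consequences for the state equation

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^3$ be a bounded domain of class $C^2$, and let $\nu>0$. There are a point $x_0\in\Gamma$, a control $u\in (L^\infty\cap H^{1/2})(\Gamma)^3$ with zero flux through each component of $\Gamma$, and a very weak solution $y$ of (1.1) with the following properties.*

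1. *The state $y$ is smooth on $\bar\Omega\setminus\{x_0\}$ and belongs to $L^q(\Omega)^3$ for all $q<3$. It does not belong to $L^3$, nor to weak $L^3$.*
2. *There are classical solutions $y_\delta\in C^\infty(\bar\Omega)^3$ that converge to $y$ in $L^q(\Omega)$ for all $q<3$. Their boundary values converge to $u$ in $L^q(\Gamma)$ for all $q<2$.*

*If $\Omega$ lies on one side of a plane that shares an open disc with $\Gamma$, then $x_0$ can be taken in this disc. In that case, $u$ vanishes near $x_0$ and is the trace of a smooth field.*

*Proof.* Choose coordinates with $\Omega\subset\{x_3>0\}$ and $x_0=0\in\Gamma$. By scaling we may assume $\bar\Omega\subset\{|x|<1/2\}$. Let $y$ be the solution of Theorem 4.1, and let $u=y|_{\Gamma\setminus\{0\}}$.

Near $0$, the boundary is a graph $x_3=g(x_1,x_2)$ with $0\le g\le Cr^2$ and $|\nabla g|\le Cr$. The field $y$ and its horizontal derivatives vanish on the plane $x_3=0$. So (4.1) gives $|u|\le C$ and $|\nabla_\Gamma u|\le C/r$. Hence $u$ is bounded and lies in $W^{1,4/3}(\Gamma)\subset H^{1/2}(\Gamma)$. If $g=0$ near the origin, then $u=0$ there, which proves the last assertion.

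For $0<\delta<1/2$ put $y_\delta=y(\cdot+\delta e_3)$. This is a smooth solution on the closed half-ball of radius $1/2$, so its flux through each component of $\Gamma$ vanishes. By (4.1),
$$|y_\delta(x)|\le C|x|^{-1}\log(2/|x|)$$
uniformly in $\delta$. Dominated convergence gives property 2 and the flux condition for $u$.

The identities (2.5) hold for $y_\delta$ and its boundary values. The test functions satisfy $\nabla v\in L^6(\Omega)$ and $\partial_{\mathbf n}v,\ \pi|_\Gamma\in L^4(\Gamma)$. Convergence in $L^{12/5}(\Omega)$ and $L^{4/3}(\Gamma)$ therefore suffices to pass to the limit, and $y$ is a very weak solution.

Near $0$, the domain contains the cone $\cos\theta>1/2$, and outside this cone $|y|\le C/r$. Hence (4.2) implies
$$\frac1r\int_{\Omega\cap\{|x|<r\}}|y|^2\,dx\to\infty\qquad(r\to0).$$
This quantity is bounded for every function in weak $L^3$, which completes the proof of property 1. ∎

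By [9], see also [5, Theorem 2.2], the same control has a second state in $L^3(\Omega)$. The state constructed here is neither bounded nor in $H^1(\Omega)$. The exponent $3$ in the definition of the state space is therefore the smallest one for which [5, Lemmas 2.4 and 4.1] hold.

Finally, suppose that the wall is flat near $x_0$. By Theorem 4.1, the normal stress on the wall is then not integrable near $x_0$. So a state in $\bigcap_{q<3}L^q$ can make the classical surface integral for the force diverge, on a part of the boundary where the control is switched off.

## References

[1] S. Agmon, A. Douglis, and L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. *Comm. Pure Appl. Math.*, 12:623–727, 1959.

[2] A. Cheskidov and X. Luo. Stationary and discontinuous weak solutions of the Navier–Stokes equations. arXiv:1901.07485.

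[3] G. P. Galdi. *An introduction to the mathematical theory of the Navier–Stokes equations. Steady-state problems.* Springer, New York, second edition, 2011.

[4] G. P. Galdi, C. G. Simader, and H. Sohr. A class of solutions to stationary Stokes and Navier–Stokes equations with boundary data in $W^{-1/q,q}$. *Math. Ann.*, 331:41–74, 2005.

[5] C. John and D. Wachsmuth. Optimal Dirichlet boundary control of Navier–Stokes equations with state constraint. RICAM-Report 2009-18, 2009.

[6] K. Kang, H. Miura, and T.-P. Tsai. Green tensor of the Stokes system and asymptotics of stationary Navier–Stokes flows in the half space. *Adv. Math.*, 323:326–366, 2018.

[7] H. Kim. Existence and regularity of very weak solutions of the stationary Navier–Stokes equations. *Arch. Ration. Mech. Anal.*, 193:117–152, 2009.

[8] H. Kim and H. Kozono. A removable isolated singularity theorem for the stationary Navier–Stokes equations. *J. Differential Equations*, 220:68–84, 2006.

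[9] E. Marušić-Paloka. Solvability of the Navier–Stokes system with $L^2$ boundary data. *Appl. Math. Optim.*, 41:365–375, 2000.

[10] H. Miura and T.-P. Tsai. Point singularities of 3D stationary Navier–Stokes flows. arXiv:0810.2004.

[11] H. Schlichting. Laminare Strahlausbreitung. *Z. Angew. Math. Mech.*, 13:260–263, 1933.

[12] W. Schneider. Flow induced by jets and plumes. *J. Fluid Mech.*, 108:55–65, 1981.

[13] W. Schneider. Decay of momentum flux in submerged jets. *J. Fluid Mech.*, 154:91–110, 1985.

[14] H. B. Squire. Some viscous fluid flow problems I: Jet emerging from a hole in a plane wall. *Phil. Mag.*, 43:942–945, 1952.

[15] V. Šverák. On Landau's solutions of the Navier–Stokes equations. arXiv:math/0604550.

[16] X. Zhao. Compactly supported finite-energy stationary solutions of the three-dimensional Navier–Stokes equations. arXiv:2608.17383.
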